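# FAILURE OF THE SECOND-ORDER CONVEXITY TEST FOR LIPSCHITZ FUNCTIONS DETERMINED BY THEIR SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu and Yao showed that positive semi-definiteness of the limiting second-order subdifferential characterizes convexity of piecewise $C^2$ functions on $\mathbb R^n$. On every ball, such a function is determined up to a constant by its Clarke subdifferential. We prove that their criterion extends to all locally Lipschitz functions with this property if and only if $n\le 2$. For $n\ge3$ we construct such a function which is convex on no ball, although its second-order subdifferential is uniformly positive definite. If determination is required only on the whole space, the criterion holds if and only if $n=1$. The same thresholds apply to strong convexity.

*Mathematics Subject Classification*: 49J52, 49J53, 26B25.

*Key words and phrases*: Convexity, Limiting second-order subdifferential, Integration of subdifferentials, Monotone operator.

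## 1. INTRODUCTION

The Hessian test for convexity has a natural nonsmooth counterpart. For $\varphi:\mathbb R^n\to\mathbb R$ it asks that the limiting second-order subdifferential be positive semi-definite:

$$\langle z,u\rangle\ge0\quad\text{whenever }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u).\tag{1.1}$$

Convex functions satisfy (1.1) by a theorem of Poliquin and Rockafellar [17]. Following the work in [5], Chieu and Yao [8] proved the converse for piecewise $C^2$ functions with finitely many polyhedral pieces. They also showed that in this class strong convexity with constant $\rho>0$ is equivalent to

$$\langle z,u\rangle\ge2\rho\|u\|^2\quad\text{whenever }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u).\tag{1.2}$$

Condition (1.1) is also known to imply convexity for $C^1$ functions [6], lower-$C^2$ functions [7] and weakly convex functions [15].

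In the other direction, Phat and Rockafellar [16] recently exhibited a nonconvex locally Lipschitz function satisfying (1.1). The simplest source of such examples is a Lipschitz function on $\mathbb R$ with $\partial\varphi\equiv[-1,1]$; see [4], and compare [7, Example 3.9]. Here the test fails for an evident reason. It uses only $\partial\varphi$, and this mapping does not identify $\varphi$: it contains the subdifferentials of many convex functions. By contrast, every locally Lipschitz function in the positive results above can be recovered, on each ball, from its subdifferential. The aim of this paper is to decide *whether the criterion of [8] holds for all locally Lipschitz functions that are determined by their subdifferentials*.

The answer depends on the dimension. For functions determined on every ball by their Clarke subdifferentials, the criterion holds when $n\le2$ and fails when $n\ge3$. For functions determined only on the whole space, it holds when $n=1$ and fails when $n\ge2$. The counterexamples satisfy (1.2), are convex on no ball, and can have nonglobal local minimizers. To our knowledge, they are the first counterexamples that are determined by their subdifferentials.

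The threshold has a geometric cause. The subdifferentials in our examples are segments. In $\mathbb R^3$ the planes orthogonal to these segments can form a contact structure, and then they determine the function. In $\mathbb R^2$ they form a line field, and we show that (1.1) makes this field regular enough to have a nonconstant local first integral.

Section 2 fixes the notation and lists the results that we quote. The counterexamples are built in Section 3. Section 4 proves the criterion in dimensions one and two, and ends with the corresponding statement for strong convexity.

## 2. PRELIMINARIES

We use the notation of [14]. For a closed set $\Omega$, the *Fréchet normal cone* $\widehat N(x;\Omega)$ consists of the vectors $x^*$ such that $\langle x^*,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in\Omega$. The *limiting normal cone* $N(x;\Omega)$ consists of the limits of Fréchet normals at points of $\Omega$ tending to $x$. The *coderivative* of a mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph is

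$$D^*T(x,y)(u)=\{z:(z,-u)\in N((x,y);\operatorname{gph}T)\}.$$

A linear change of variables gives

$$D^*(T-2\rho I)(x,y-2\rho x)(u)=D^*T(x,y)(u)-2\rho u.\tag{2.1}$$

Let $\varphi$ be locally Lipschitz. A *Fréchet subgradient* at $x$ is a vector $y$ with $\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+o(\|x'-x\|)$. The *limiting subdifferential* $\partial\varphi(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. The *Clarke subdifferential* and the *limiting second-order subdifferential* are

$$\bar\partial\varphi(x)=\operatorname{co}\partial\varphi(x),\qquad \partial^2\varphi(x,y)=D^*\partial\varphi(x,y).$$

Both $\partial\varphi$ and $\bar\partial\varphi$ are locally bounded, with nonempty values and closed graphs. Adding a $C^1$ function to $\varphi$ shifts them by its gradient. The function $\varphi$ is convex if and only if $\bar\partial\varphi$ is monotone [9, Proposition 2.2.9]. If $F$ has convex values and closed graph, then Clarke's gradient formula [9, Theorem 2.5.1] shows that, for a locally Lipschitz $f$ on an open set,

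$$\bar\partial f(x)\subset F(x)\ \text{ for all }x\quad\Longleftrightarrow\quad\nabla f(x)\in F(x)\ \text{ for a.e. }x.\tag{2.2}$$

We write $D_i$ for partial derivatives, $e_1,\dots,e_n$ for the standard basis, and $|E|$ for Lebesgue measure.

**Definition 2.1.** A locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ is *determined on* a connected open set $U$ if $f-\varphi$ is constant for every locally Lipschitz $f:U\to\mathbb R$ with $\bar\partial f(x)\subset\bar\partial\varphi(x)$ for all $x\in U$. It is *locally determined* if it is determined on every open ball, or equivalently on every connected open set.

This property is called integrability in [3]. By (2.2), $\varphi$ is locally determined whenever $\bar\partial\varphi$ is single-valued almost everywhere. This covers $C^1$, piecewise $C^2$ and lower-$C^2$ functions.

**Theorem 2.2** (see [17, Theorem 2.1]). *If $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, then $\langle z,u\rangle\ge0$ whenever $z\in D^*T(x,y)(u)$.*

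The theorem applies to subdifferentials of finite convex functions and to continuous monotone maps on $\mathbb R^n$.

**Theorem 2.3** (see [13]). *An upper semicontinuous mapping $\mathbb R^n\rightrightarrows\mathbb R^n$ with nonempty compact values is continuous in the Hausdorff metric at every point of a dense set.*

**Theorem 2.4** (see [1]). *Let $T$ be a maximal monotone operator on $\mathbb R^n$ whose domain is dense in an open ball $B$. Then $T$ has closed graph, is single-valued at almost every point of $B$, and belongs to $BV_{\rm loc}(B;\mathbb R^n)$.*

## 3. THE COUNTEREXAMPLES

In this section $n\ge2$, $\nu$ is a $C^\infty$ field of unit vectors on $\mathbb R^n$, and $P(x)$ is the orthogonal projection onto $\nu(x)^\perp$.

Lipschitz functions with large subdifferentials are commonly obtained by adding a dense family of small oscillations; compare [4]. We need oscillations that change the gradient essentially only in the direction $\nu$. The remaining error must also be made monotone by a small convex correction.

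**Lemma 3.1.** *Let $p\in\mathbb R^n$, $\theta\in\mathbb R$ and $\varepsilon>0$. There exist a $C^\infty$ function $b$ supported in the ball of radius $\varepsilon$ about $p$, and a convex $C^\infty$ function $\chi$ with $\chi(0)=0$, such that:*

(i) *$\langle\nabla b(p),\nu(p)\rangle=\theta$, and every value of $\langle\nabla b,\nu\rangle$ is within $\varepsilon$ of $\operatorname{co}\{0,\theta\}$;*

(ii) *$|b|$, $\|P\nabla b\|$ and $\|\nabla\chi\|$ are at most $\varepsilon$ on $\mathbb R^n$;*

(iii) *$P\nabla b+\nabla\chi$ is monotone on $\mathbb R^n$.*

*Proof.* Put $\nu_0=\nu(p)$. Use orthonormal coordinates $(s,t)\in\mathbb R^{n-1}\times\mathbb R$ centered at $p$, with the $t$-axis along $\nu_0$. Write $w=(w_s,w_t)$ for vectors.

Choose $\zeta\in C_c^\infty(\mathbb R^{n-1})$ with $0\le\zeta\le1=\zeta(0)$. Choose $\kappa\in C_c^\infty(\mathbb R)$ such that $\kappa'(0)=\theta$ and all values of $\kappa'$ are within $\varepsilon/2$ of $\operatorname{co}\{0,\theta\}$. Such a function has slope $\theta$ near $0$ and then returns to zero slowly. For $0<r<1$ let

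$$b(s,t)=r^2\zeta(s/r)\,\kappa(t/r^2).$$

The constants below do not depend on $r$. On $\operatorname{supp}b$ we have $\|x-p\|=O(r)$, hence $\|\nu-\nu_0\|=O(r)$, and

$$\nabla b=\zeta(s/r)\kappa'(t/r^2)\,\nu_0+O(r)=\zeta(s/r)\kappa'(t/r^2)\,\nu+O(r).$$

For small $r$, this gives the assertion about the support, statement (i), and the first two bounds in (ii).

Differentiating twice, we obtain

$$|\langle\nabla^2b\,w,w'\rangle|\le C\big(\|w\|+|w_t|/r\big)\big(\|w'\|+|w'_t|/r\big).$$

Take $w'=Pw$. On $\operatorname{supp}b$ we have $|w'_t|=|\langle Pw,\nu_0-\nu\rangle|\le Cr\|w\|$. Moreover, $\nabla b$ and the derivative of $P$ are bounded there. Hence the Jacobian $M$ of $P\nabla b$ satisfies

$$|\langle Mw,w\rangle|\le C\|w\|^2+\frac Cr\|w\||w_t|\le K\big(r^{-1/2}\|w_s\|^2+r^{-3/2}w_t^2\big)\tag{3.1}$$

for some constant $K$. Outside $\operatorname{supp}b$ we have $M=0$.

Fix $L$ with $\operatorname{supp}\zeta\subset[-L,L]^{n-1}$ and $\operatorname{supp}\kappa\subset[-L,L]$. Let $\Theta(\tau)$ be a positive multiple of $\sqrt{1+\tau^2}$ such that $\Theta''\ge1$ on $[-L,L]$. Define

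$$\chi=Kr^{3/2}\sum_{i=1}^{n-1}\Theta(s_i/r)+Kr^{5/2}\Theta(t/r^2)+\text{const},$$

with the constant chosen so that $\chi$ vanishes at the origin of $\mathbb R^n$. This function is convex. On $\operatorname{supp}b$, the form $\langle\nabla^2\chi\,w,w\rangle$ is at least the right-hand side of (3.1). This proves (iii). Finally, $\Theta'$ is bounded, so $\|\nabla\chi\|=O(r^{1/2})$ uniformly on $\mathbb R^n$. Taking $r$ small completes (ii). ∎

**Lemma 3.2.** *Let $g_0\in C^\infty(\mathbb R^n)$ have bounded gradient, and let $\ell>\sup|\langle\nabla g_0,\nu\rangle|$. Suppose that $P\nabla g_0+\xi\nu$ is $\lambda$-Lipschitz for every $\xi\in[-\ell,\ell]$. Given $\rho,\varepsilon>0$, there exist a locally Lipschitz function $\varphi$ satisfying (1.2) and a continuous map $A:\mathbb R^n\to\mathbb R^n$ such that, for all $x$,*

$$\partial\varphi(x)=\bar\partial\varphi(x)=A(x)+[-\ell,\ell]\,\nu(x),\tag{3.2}$$

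$$\big|\varphi(x)-g_0(x)-(\rho+\lambda/2)\|x\|^2\big|\le\varepsilon(1+\|x\|).\tag{3.3}$$

*Proof.* **Step 1. The construction.** Let $(p_j,\xi_j)_{j\ge1}$ be dense in $\mathbb R^n\times(-\ell,\ell)$. We construct $g_j=g_{j-1}+b_j$ so that $\theta_j:=\langle\nabla g_j,\nu\rangle$ satisfies

$$\sup|\theta_j|<\ell,\qquad\theta_j(p_j)=\xi_j.\tag{3.4}$$

Once $g_j$ is defined, we fix $\delta_j\in(0,1/j)$ such that $\|\nabla g_j(x)-\nabla g_j(p_j)\|\le1/j$ for $\|x-p_j\|\le\delta_j$.

Given $g_{j-1}$, apply Lemma 3.1 with $p=p_j$, $\theta=\xi_j-\theta_{j-1}(p_j)$ and a tolerance

$$\varepsilon_j\le 2^{-j}\min\{\varepsilon,\delta_1^2/3,\dots,\delta_{j-1}^2/3\}.$$

Denote the resulting functions by $b_j$ and $\chi_j$. The segment joining $\theta_{j-1}(p_j)$ and $\xi_j$ is a compact subset of $(-\ell,\ell)$. On $\operatorname{supp}b_j$, the values of $\theta_j$ are arbitrarily close to this segment when $\varepsilon_j$ is small. Elsewhere $\theta_j=\theta_{j-1}$. Thus (3.4) holds if $\varepsilon_j$ is small enough.

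By Lemma 3.1(ii), $g_j$ converges uniformly to a function $g$, and $P\nabla g_j$ converges uniformly to a continuous map $c$. Also, $\chi=\sum_j\chi_j$ is of class $C^1$, with $\nabla\chi=\sum_j\nabla\chi_j$. Put

$$\varphi=g+\chi+(\rho+\lambda/2)\|\cdot\|^2,\qquad A=c+\nabla\chi+(2\rho+\lambda)I.$$

Since $|g-g_0|\le\varepsilon$ and $|\chi(x)|\le\varepsilon\|x\|$, we have (3.3).

**Step 2. The subdifferential.** The gradients $\nabla g_j=P\nabla g_j+\theta_j\nu$ are uniformly bounded. So $g$ is Lipschitz and $\nabla g_j\to\nabla g$ weakly\* in $L^\infty$. It follows that $P\nabla g=c$ and $|\langle\nabla g,\nu\rangle|\le\ell$ almost everywhere. By (2.2),

$$\partial g(x)\subset\bar\partial g(x)\subset c(x)+[-\ell,\ell]\nu(x).$$

For the reverse inclusion, note that $|g-g_j|\le\delta_j^2/3$. Hence $g-g_j+\|\cdot-p_j\|^2$ attains its minimum over the closed ball of radius $\delta_j$ about $p_j$ at an interior point $x_j$. The vector

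$$y_j=\nabla g_j(x_j)-2(x_j-p_j)$$

is a Fréchet subgradient of $g$ at $x_j$, and $\|y_j-\nabla g_j(p_j)\|\le3/j$.

Given $x\in\mathbb R^n$ and $\xi\in[-\ell,\ell]$, pass to a subsequence with $(p_j,\xi_j)\to(x,\xi)$. Then $x_j\to x$, and (3.4) gives $y_j\to c(x)+\xi\nu(x)$. This limit therefore belongs to $\partial g(x)$, and (3.2) follows.

**Step 3. Condition (1.2).** For $|\xi|\le\ell$ put $A_\xi=A+\xi\nu$. The map

$$A_\xi-2\rho I=(P\nabla g_0+\xi\nu+\lambda I)+\sum_j(P\nabla b_j+\nabla\chi_j)$$

is continuous and monotone. By (3.2), $\operatorname{gph}\partial\varphi$ is the union of the graphs of the maps $A_\xi$.

Let $(z,-u)$ be a Fréchet normal to $\operatorname{gph}\partial\varphi$ at $(x,y)$, and choose $\xi$ with $y=A_\xi(x)$. Then $(z,-u)$ is also a Fréchet normal to the subset $\operatorname{gph}A_\xi$. Theorem 2.2 and (2.1) give $\langle z,u\rangle\ge2\rho\|u\|^2$. This inequality passes to limits of Fréchet normals, which proves (1.2). ∎

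A suitable choice of $\nu$ now yields the main result.

**Theorem 3.3.** *Let $n\ge2$, let $\rho,R,\varepsilon>0$, and let $W:\mathbb R\to\mathbb R$ be continuous. There is a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ with the following properties.*

(a) *$\varphi$ satisfies (1.2).*

(b) *$\varphi$ is convex on no open ball.*

(c) *$\big|\varphi(x)-\rho\|x\|^2-W(x_n)\big|\le\varepsilon$ for $\|x\|\le R$.*

(d) *$\varphi$ is determined on $\mathbb R^n$. If $n\ge3$, it is locally determined.*

*Proof.* By uniform approximation on $[-R,R]$, we may assume that $W\in C_c^\infty(\mathbb R)$. Let $\omega(\tau)=\sigma\arctan\tau$ with $0<\sigma<1$, and set

$$\nu(x)=\begin{cases}\sin\omega(x_1)\,e_2+\cos\omega(x_1)\,e_n&\text{if }n\ge3,\\ \sin\omega(x_2)\,e_1+\cos\omega(x_2)\,e_2&\text{if }n=2.\end{cases}$$

Take $g_0(x)=W(x_n)$ and $\ell=1+\sup|W'|$. The maps $\nu-e_n$ and $Pe_n$, together with their first derivatives, are uniformly $O(\sigma)$. Hence

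$$P\nabla g_0+\xi\nu=W'(x_n)Pe_n+\xi\nu$$

is $\lambda$-Lipschitz for $|\xi|\le\ell$, with $\lambda=O(\sigma)$. If $\sigma$ and the tolerance are small, Lemma 3.2 provides a function satisfying (a) and (c).

A finite convex function on a ball has a single subgradient at almost every point. Thus (3.2) implies (b).

To prove (d), let $\bar\partial f\subset\bar\partial\varphi$ on a connected open set $U$, and put $q=f-\varphi$. By (2.2) and (3.2),

$$\nabla q(x)\in[-2\ell,2\ell]\,\nu(x)\quad\text{for a.e. }x\in U.\tag{3.5}$$

**Case 1.** $n\ge3$. By (3.5), almost everywhere we have $D_iq=0$ for $i\notin\{2,n\}$, and

$$\cos\omega(x_1)\,D_2q-\sin\omega(x_1)\,D_nq=0.\tag{3.6}$$

Consider a coordinate cube contained in $U$. Since $D_1q=0$, the function $q$ does not depend on $x_1$ in this cube. Neither do $D_2q$ and $D_nq$. For almost every $(x_2,\dots,x_n)$, equation (3.6) holds at two different values of $x_1$. The two equations are linearly independent, because $\omega$ is injective with values in $(-\pi/2,\pi/2)$. Therefore $\nabla q=0$ almost everywhere, and $q$ is constant on $U$.

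**Case 2.** $n=2$ and $U=\mathbb R^2$. By (3.5), $q$ is $2\ell$-Lipschitz and $D_1q-\tan\omega(x_2)D_2q=0$ almost everywhere. Let $Y(t,s)$ solve

$$\frac{dY}{dt}=-\tan\omega(Y),\qquad Y(0,s)=s.$$

The map $(t,s)\mapsto(t,Y(t,s))$ is a diffeomorphism of $\mathbb R^2$, and the chain rule shows that $q(t,Y(t,s))$ is independent of $t$. We have $Y(t,0)=0$, and $Y(t,s)\to0$ as $t\to\infty$ for every $s$. Consequently,

$$|q(0,s)-q(0,0)|=|q(t,Y(t,s))-q(t,0)|\le2\ell|Y(t,s)|\to0.$$

So $q$ is constant. ∎

**Remark 3.4.** By (b) and (d), no convex function on $\mathbb R^n$ has its subdifferential contained in $\partial\varphi$. For $n\ge3$ the same is true on every ball, although $\operatorname{gph}\partial\varphi$ is a union of graphs of continuous strongly monotone maps.

The nonconvexity can also be made visible at a fixed scale. Choose $W$ so that $\rho\tau^2+W(\tau)$ has several wells of different depths. For large $R$ and small $\varepsilon$, property (c) gives a local minimizer of $\varphi$ in each well, and some of these are not global.

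## 4. CHARACTERIZATION OF CONVEXITY IN LOW DIMENSIONS

We now show that the dimensions in Theorem 3.3(d) cannot be lowered. For a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$, write

$$F=\bar\partial\varphi,\qquad h(x,e)=\max_{y\in\partial\varphi(x)}\langle y,e\rangle=\max_{y\in F(x)}\langle y,e\rangle.$$

The first two lemmas hold in every dimension. Inequality (4.1) below is a one-sided Lipschitz condition of the kind studied in [12], and its proof is a subgradient test for monotonicity as in [10].

**Lemma 4.1.** *If $\varphi$ satisfies (1.1), then*

$$h(a,b-a)\le h(b,b-a)\quad\text{for all }a,b\in\mathbb R^n.\tag{4.1}$$

*Proof.* Put $e=b-a$ and $H=h(\cdot,e)$. The function $H$ is upper semicontinuous and locally bounded. Let $K$ be a closed ball containing $[a,b]$ in its interior, and fix $\varepsilon>0$. Let $(x_k,t_k)$ maximize

$$\Phi_k(x,t)=H(x)-\tfrac k2\|x-a-te\|^2+\varepsilon t$$

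over $K\times[0,1]$. The maximum is at least $H(a)$. Hence $x_k-a-t_ke\to0$, and $x_k\in\operatorname{int}K$ for large $k$.

Put $z_k=k(x_k-a-t_ke)$, and choose $y_k\in\partial\varphi(x_k)$ with $\langle y_k,e\rangle=H(x_k)$. For $x\in K$ and $y\in\partial\varphi(x)$,

$$\langle y-y_k,e\rangle\le H(x)-H(x_k)\le\langle z_k,x-x_k\rangle+\tfrac k2\|x-x_k\|^2.$$

Thus $-z_k\in\partial^2\varphi(x_k,y_k)(-e)$, and (1.1) gives $\langle z_k,e\rangle\ge0$.

The $t$-derivative of $\Phi_k$ at $(x_k,t_k)$ is $\langle z_k,e\rangle+\varepsilon>0$, so $t_k=1$. Therefore $x_k\to b$ and $H(a)\le H(x_k)+\varepsilon$. Let $k\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Lemma 4.2.** *Suppose that $\varphi$ satisfies (1.1), and let $S\subset\mathbb R^n$ be dense. Then*

$$F(x)=\operatorname{co}\Big(\operatorname*{Lim\,sup}_{S\ni x'\to x}F(x')\Big)\quad\text{for all }x.\tag{4.2}$$

*If $F$ is single-valued on $S$, then $\varphi$ is convex.*

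*Proof.* The upper limit is a nonempty compact subset of $F(x)$. Given a unit vector $e$, choose $x_k\in S\setminus\{x\}$ with $x_k\to x$ and $(x_k-x)/\|x_k-x\|\to e$. By (4.1) and the local boundedness of $F$,

$$h(x,e)\le\liminf_k h(x_k,e).$$

So the two sides of (4.2) have the same support function.

If $F$ is single-valued on $S$, then (4.1) says that it is monotone on $S$. The monotonicity inequality is preserved under limits and under convex combinations of values. By (4.2), $F$ is monotone on $\mathbb R^n$, and hence $\varphi$ is convex. ∎

The next lemma produces the first integral. It uses the commutator familiar from the theory of transport equations [2, 11], for which we need only an $L^1$ bound.

**Lemma 4.3.** *Let $\varphi$ be Lipschitz on a nonempty open set $\Omega\subset\mathbb R^2$, and put $w=D_2\varphi$. Suppose that $v,c\in BV_{\rm loc}(\Omega)$ and that, almost everywhere,*

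$$|w|\le2,\qquad|v|\le\tfrac1{10},\qquad D_1\varphi+vw=c.$$

*Then there exist an open rectangle $\Pi\subset\Omega$, a sign $\sigma\in\{-1,1\}$ and a nonconstant Lipschitz function $q$ on $\Pi$ such that, almost everywhere,*

$$D_1q+vD_2q=0,\qquad\sigma w\le\sigma(w+D_2q)\le\max\{\sigma w,\tfrac12\}.\tag{4.3}$$

*Proof.* The measure $\mu=|Dv|+|Dc|$ has finite upper density at almost every point. Place the origin at such a point and put $Q_r=(-r,r)^2$. There is a constant $M$ with $\mu(Q_{3r})\le Mr^2$ for all small $r$.

Let $\eta_\delta$ be a standard mollifier of radius $\delta<r$, and denote convolution with $\eta_\delta$ by a subscript $\delta$. Since $D_1w_\delta=D_2c_\delta-D_2(vw)_\delta$, we have

$$(D_1w_\delta+v_\delta D_2w_\delta)(x)=D_2c_\delta(x)+\int[v_\delta(x)-v(x-y)]\,w(x-y)\,D_2\eta_\delta(y)\,dy.$$

For $\|y\|\le\delta$, the translation estimate for $BV$ functions gives

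$$\int_{Q_{2r}}|v_\delta(x)-v(x-y)|\,dx\le2\delta\,|Dv|(Q_{3r}).$$

Also, $\int|D_2\eta_\delta|=O(1/\delta)$. Therefore the function

$$G_\delta=|D_1w_\delta+v_\delta D_2w_\delta|+|D_2v_\delta|$$

satisfies $\int_{Q_{2r}}G_\delta\le CMr^2$, where $C$ is independent of $r$ and $\delta$.

For $0\le t\le r$ and $|s|\le3r/2$, let $X(t,s)$ solve

$$\frac{dX}{dt}=v_\delta(t,X),\qquad X(0,s)=s.$$

Then $|X(t,s)-s|\le r/10$. The map $(t,s)\mapsto(t,X(t,s))$ is a diffeomorphism onto a subset of $Q_{2r}$ containing $\Pi=(0,r)\times(-r,r)$. Its Jacobian is

$$J(t,s)=\exp\int_0^tD_2v_\delta(\tau,X(\tau,s))\,d\tau.$$

Put $I(t,s)=\int_0^tG_\delta(\tau,X(\tau,s))\,d\tau$. Call $s\in(-r/2,r/2)$ *good* if $I(r,s)<1/10$, and *bad* otherwise. On the set where $I<1/10$ we have $J\ge e^{-1/10}>1/2$. Integrating over this set and changing variables, we obtain

$$\tfrac1{10}|\{s\text{ bad}\}|\le\iint_{\{I<1/10\}}G_\delta(t,X(t,s))\,dt\,ds\le2\int_{Q_{2r}}G_\delta\le2CMr^2.$$

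Fix $r$ so small that, for every $\delta<r$, the good points have measure at least $r/2$. There are then a sign $\sigma$ and a sequence $\delta\downarrow0$ along which

$$\Gamma_\delta=\{s\text{ good}:\sigma w_\delta(0,s)\le0\}$$

has measure at least $r/4$. Along a trajectory starting in $\Gamma_\delta$, we have $\sigma w_\delta\le1/10$ and $1/J\le e^{1/10}$.

Define $q_\delta$ on $\Pi$ by

$$q_\delta(t,X(t,s))=\tfrac\sigma4\,|\Gamma_\delta\cap(-\infty,s)|.$$

This function is locally Lipschitz, and $\sigma D_2q_\delta=\mathbf 1_{\Gamma_\delta}(s)/(4J)$ almost everywhere. Hence

$$D_1q_\delta+v_\delta D_2q_\delta=0,\qquad0\le\sigma D_2q_\delta\le\tfrac13\mathbf 1_{\{\sigma w_\delta\le1/10\}}.\tag{4.4}$$

In particular, the functions $q_\delta$ are equi-Lipschitz. Moreover, $q_\delta=0$ for $x_2<-3r/4$, and $|q_\delta|\ge r/16$ for $x_2>3r/4$. A subsequence therefore converges uniformly to a nonconstant Lipschitz function $q$, and the gradients converge weakly\*.

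Since $v_\delta\to v$ and $w_\delta\to w$ almost everywhere, (4.4) yields $D_1q+vD_2q=0$ and $0\le\sigma D_2q\le1/3$. It also yields $D_2q=0$ almost everywhere on $\{\sigma w>1/10\}$. These relations imply (4.3). ∎

**Theorem 4.4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Assume either that $n=1$ and $\varphi$ is determined on $\mathbb R$, or that $n=2$ and $\varphi$ is locally determined. Then $\varphi$ is convex if and only if (1.1) holds.*

*Proof.* Necessity follows from Theorem 2.2. Assume (1.1).

**Case 1.** $n=1$. By Lemma 4.1, $h(x,1)=\max F(x)$ is nondecreasing. Its primitive $f$ is convex, and $\bar\partial f\subset F$ by (2.2). Hence $\varphi-f$ is constant.

**Case 2.** $n=2$. Let $S$ be the set of continuity points of $F$, which is dense by Theorem 2.3.

Suppose that $F(x_0)$ has an interior point for some $x_0\in S$. By continuity and convexity, a fixed disk lies in $F(x)$ for all $x$ near $x_0$. Near $x_0$, every linear function with gradient in this disk has its subdifferential in $F$. This contradicts local determination. Consequently, $F(x)$ is a possibly degenerate segment for each $x\in S$:

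$$F(x)=m(x)+[-1,1]\,d(x).\tag{4.5}$$

By Lemma 4.2, it suffices to show that $d=0$ on $S$. Suppose that $d(x_0)\ne0$ for some $x_0\in S$. We may translate and rotate the variables, subtract a linear function from $\varphi$, and multiply $\varphi$ by a positive constant. So we assume that $x_0=0$, $m(0)=0$ and $d(0)=e_2$.

Put $\varepsilon=1/20$. There is an open disk $B$ about $0$ such that, with a suitable choice of the sign of $d$,

$$\|m(x)\|\le\varepsilon,\qquad\|d(x)-e_2\|\le\varepsilon\qquad(x\in S\cap B).\tag{4.6}$$

Let $B'$ be the concentric disk of half the radius.

*Step 1. The maps $2m+d$ and $2m-d$ are monotone on $S\cap B'$.*

For $a,b\in S\cap B$, apply (4.1) to the pairs $(a,b)$ and $(b,a)$. This gives

$$\Big||\langle d(b),b-a\rangle|-|\langle d(a),b-a\rangle|\Big|\le\langle m(b)-m(a),b-a\rangle.\tag{4.7}$$

Now let $a,b\in S\cap B'$ be distinct, and put $e=(b-a)/\|b-a\|$. We must prove that

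$$|\langle d(b)-d(a),e\rangle|\le2\langle m(b)-m(a),e\rangle.\tag{4.8}$$

This follows from (4.7) unless $\langle d(a),e\rangle\langle d(b),e\rangle<0$, so assume the latter.

By (4.6), both factors have absolute value at most $2\varepsilon$, and $|\langle e_2,e\rangle|\le3\varepsilon$. Let $e'$ be the unit vector orthogonal to $e$ with $\langle e',e_2\rangle>0$. Then

$$1-2\varepsilon\le\langle d(x),e'\rangle\le1+\varepsilon\qquad(x\in S\cap B).$$

Define $\alpha$ and $\beta$ by the conditions $e+\alpha e'\perp d(a)$ and $e+\beta e'\perp d(b)$. They have opposite signs, and $|\alpha|,|\beta|\le1/9$. Hence there are $s,s'>0$ with

$$b-a=s(e+\alpha e')+s'(e+\beta e').$$

The point $z=a+s(e+\alpha e')$ lies in $B$, since it is within $\|b-a\|/9$ of $[a,b]$.

Choose $z_k\in S\cap B$ such that $z_k\to z$, $m(z_k)\to\bar m$ and $d(z_k)\to\bar d$. Apply (4.7) to $(a,z_k)$ and to $(z_k,b)$, and pass to the limit. We obtain

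$$|\langle\bar d,e+\alpha e'\rangle|\le\langle\bar m-m(a),e+\alpha e'\rangle,$$

$$|\langle\bar d,e+\beta e'\rangle|\le\langle m(b)-\bar m,e+\beta e'\rangle.$$

The sum of the left-hand sides is at least $(1-2\varepsilon)(|\alpha|+|\beta|)$. The sum of the right-hand sides is at most $\langle m(b)-m(a),e\rangle+2\varepsilon(|\alpha|+|\beta|)$. Therefore

$$|\langle d(b)-d(a),e\rangle|\le(1+\varepsilon)(|\alpha|+|\beta|)\le\frac{1+\varepsilon}{1-4\varepsilon}\langle m(b)-m(a),e\rangle,$$

which proves (4.8).

*Step 2. The segments have bounded variation.*

Extend $2m\pm d$ from $S\cap B'$ to maximal monotone operators $T^\pm$. By Theorem 2.4, both are single-valued at almost every $x\in B'$. At such a point, (4.6) and the closedness of their graphs give

$$2m(x')\pm d(x')\to T^\pm(x)\quad\text{as }S\ni x'\to x.$$

At these points define $m=(T^++T^-)/4$ and $d=(T^+-T^-)/2$. Then $m,d\in BV_{\rm loc}(B';\mathbb R^2)$, and the bounds in (4.6) hold almost everywhere in $B'$. By (4.2), so does the formula (4.5).

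*Step 3. The function $\varphi$ is not locally determined.*

Put $v=-d_1/d_2$ and $c=m_1+vm_2$. These are Lipschitz functions of $(m,d)$ on the range allowed by (4.6). Hence they belong to $BV_{\rm loc}(B')$, and $|v|\le1/10$. For almost every $x\in B'$,

$$F(x)=\{y:\ y_1+v(x)y_2=c(x),\ y_2\in\Lambda(x)\},$$

where the interval $\Lambda=[m_2-d_2,m_2+d_2]$ satisfies $[-\frac12,\frac12]\subset\Lambda\subset[-2,2]$.

Since $\nabla\varphi\in F$ almost everywhere, Lemma 4.3 applies on $B'$. Let $q$ be the function it provides, and put $f=\varphi+q$ on $\Pi$. By (4.3), $D_1f+vD_2f=c$, and $D_2f$ lies between $D_2\varphi$ and $\sigma/2$. The last two numbers both belong to $\Lambda$.

Thus $\nabla f\in F$ almost everywhere in $\Pi$, and $\bar\partial f\subset\bar\partial\varphi$ on $\Pi$ by (2.2). But $f-\varphi=q$ is not constant. This contradiction completes the proof. ∎

Recall that $\varphi$ is *strongly convex with constant* $\rho>0$ if $\varphi-\rho\|\cdot\|^2$ is convex. Combining Theorems 3.3 and 4.4, we obtain the exact range of dimensions for both criteria of [8].

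**Theorem 4.5.** *Fix $\rho\ge0$, and consider the assertion that $\varphi-\rho\|\cdot\|^2$ is convex if and only if (1.2) holds.*

(i) *The assertion is true for all locally Lipschitz, locally determined functions on $\mathbb R^n$ if and only if $n\le2$.*

(ii) *It is true for all locally Lipschitz functions determined on $\mathbb R^n$ if and only if $n=1$.*

*Proof.* Subtracting $\rho\|\cdot\|^2$ preserves both determination properties. By (2.1), it turns (1.2) into (1.1). The positive statements therefore follow from Theorem 4.4. In the remaining dimensions, Theorem 3.3 with the constant $\rho+1$ gives a nonconvex function in the relevant class that satisfies (1.2). ∎
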